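# Break-point Prediction Is Worth One Concept: Restart Regret in Bandits with Separated, Interleaved Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active algorithms for the nonstationary Multi-armed Bandit (MAB) restart after each change. Re et al. proposed to reduce the cost of a restart by locating past break-points and reusing recurrent concepts. We determine how far this cost can be reduced. Suppose that each arm takes at most $m$ expected rewards, pairwise $\varepsilon$ apart, that phases last at least $L$ rounds, and that the current rewards were frequent in the past. The learner holds $N$ rounds of history, explored at rate $\alpha$. For a fixed number of arms, fixed $m$, small $\varepsilon$ and large $N/L$, the minimax regret in a new phase of $H\ge\varepsilon^{-2}$ rounds is of order
$$\frac{\log(eH\varepsilon^2)}{\varepsilon}+\frac{H}{\sqrt{H+N_m}},\qquad N_m=\alpha N\min\{1,\alpha L\varepsilon^2\}^{2m-2}\,\mathbf 1\{L\ge 2m-1\}.$$
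We then give the learner the exact past break-points of every arm. If the concepts are interleaved in the history, the same formula holds with $m$ replaced by $m-1$. The gain comes from knowing that consecutive phases differ: a list of candidate break-points that may contain false positives gives no gain in the worst case.

**Keywords:** Multi-Armed Bandit · Break-point Prediction · Recurring Concepts · Minimax Lower Bounds

## 1 Introduction

In an abruptly changing MAB, the expected rewards are piecewise constant in time. Active algorithms run a change detector next to a stationary policy and restart that policy after a detection. A cold restart followed by $H$ stationary rounds costs regret of order $\sqrt H$ in the worst case. When old reward values return, as under seasonal effects, part of this cost should be avoidable.

The BR-MAB framework of Re et al. [16] pursues this idea with two tools. A *break-point prediction* procedure estimates when an arm changed. An equivalence test then merges the current samples of that arm with a stored *concept*. The authors report gains in experiments, and their analysis shows that a limited use of break-point prediction preserves the regret order of the underlying algorithm. This leaves two questions. How much can history reduce the cost of a restart? And how much of that reduction is due to knowing the break-points?

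We answer both for separated recurrent concepts, up to constants depending on the number of arms, the number of concepts and a frequency parameter. The assumptions are listed in Section 3. Our contributions are:

- we find the minimax restart regret when the break-points are unknown, with the sharp dependence on the history length, phase length, separation and exploration rate (Theorem 1);
- we prove that, for interleaved concepts, perfect break-point prediction has exactly the effect of removing one concept (Theorem 2);
- we show that perfect prediction lowers the shortest useful phase length from $2m-1$ to $2m-3$ even without interleaving (Proposition 3).

The results cover phases that are too short for any change detector. They concern the regret after a restart, and do not count the regret suffered while the history was collected.

## 2 Related Works

Garivier and Moulines [6] analyse passive policies for the abruptly changing MAB and prove a square-root lower bound over the whole horizon. Liu et al. [13] analyse the active scheme that BR-MAB extends. Azizi et al. [2] exploit a small set of optimal arms. Closest in motivation, Gafni et al. [5] track a scalar mean that switches among finitely many values. They pool detected blocks, cap the influence of contaminated ones, and obtain near-minimax cumulative error when changes are sufficiently rare. Our estimators never assign individual phases to concepts, apart from a trivial case.

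Bandits with history are studied in [17, 4], where the old samples of an arm come from a single distribution. Bubeck et al. [3] show that the logarithmic term in our formula arises even when the possible means are known. We reuse their argument.

When samples come in given groups, each drawn from one of $m$ coins, groups of size $2m-1$ are necessary and sufficient to identify the coins [18, 15]. Rates in terms of the separation are studied in [10, 19, 8], and episodic bandits with a latent state in [11]. From this literature we borrow moment matching for lower bounds and annihilating polynomials, as in Prony's method, for upper bounds. In these models the groups are given and their labels are independent. An unsegmented history has no groups. A perfectly segmented one has labels that never repeat consecutively, and we show that this beats both the classical threshold and the classical exponent.

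Two further ideas have precedents. Extrapolating lagged quadratic statistics to lag zero removes the bias that jumps cause in variance estimation [14, 9]. Section 4.1 applies this to products of any order. The law of two consecutive observations is used to identify hidden Markov models, e.g., in [7]. We also use consecutive pairs, through a divided-difference identity that encodes the absence of repeats.

## 3 Problem Formulation

There are $K\ge2$ arms with independent rewards $X_{i,t}\sim Be(\mu_{i,t})$. A *break-point* is a round $b$ with $\mu_{i,b-1}\ne\mu_{i,b}$ for some arm, and round $1$ also counts as one. We call the values in $\Theta_i:=\{\mu_{i,t}:t\le N+H\}$ the *concepts* of arm $i$.

Rounds $1,\dots,N$ form the *history*. In each of them, independently with probability $\alpha\in(0,1]$, a uniformly random arm is pulled, and the round, arm and reward are logged. This is the forced exploration of [13, 16].

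The learner restarts at round $N+1$. In the next $H$ rounds, each arm has a constant expected reward $\mu_i$. The *restart regret* of a policy $\mathfrak U$ that pulls arm $i(t)$ at round $t$ is
$$R(\mathfrak U):=\mathbb E\sum_{t=N+1}^{N+H}\Big(\max_i\mu_i-\mu_{i(t)}\Big).$$

A *library* is a nonempty set of at most $m$ points of $[0,1]$ that are pairwise at least $\varepsilon$ apart.

**Assumption 1 (separation).** *Each $\Theta_i$ is a library.*

**Assumption 2 (phase length).** *Any two break-points are at least $L$ rounds apart.*

**Assumption 3 (recurrence).** *For each arm, $\mu_{i,t}=\mu_i$ in at least $wN$ rounds of the history.*

In [16], only consecutive concepts need to be separated. Section 5.1 shows that, under that weaker condition, history can be useless for every $m\ge3$. The next assumption is needed only for the upper bound in Theorem 2.

**Assumption 4 (interleaving).** *For each arm and each partition of $\Theta_i$ into two nonempty sets, the expected reward moves between the two sets at least $wN/L$ times in the history.*

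**Definition 1.** *A learner has* perfect break-point prediction *if it is told, for each arm $i$, the set of rounds $b\le N$ with $\mu_{i,b-1}\ne\mu_{i,b}$.*

The learner knows all the parameters, and throughout the paper
$$m\ge2,\qquad 0<w\le\frac1{4m},\qquad 0<\varepsilon\le\frac1{8m},\qquad H\varepsilon^2\ge1,\qquad N\ge C_0L.\tag{1}$$
The large constant $C_0$, the positive constants $c,C$, and those hidden in $\asymp$ depend only on $K,m,w$. We write $\lambda:=\log(eH\varepsilon^2)$, $\rho:=\alpha L\varepsilon^2$, and
$$N_q:=\alpha N\min\{1,\rho\}^{2q-2}\,\mathbf 1\{L\ge2q-1\},\qquad \Psi(x):=\frac\lambda\varepsilon+\frac H{\sqrt{H+x}}.$$
Since $\lambda\le2\varepsilon\sqrt H$, we have $\Psi(0)\asymp\sqrt H$, the cost of a cold restart.

## 4 The Warm Restart Algorithm

The algorithm estimates a library for each arm. After the restart, it samples an arm only until its concept can be recognized, and from then on trusts the library value.

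Let $n$ be the smallest power of two with $n\ge16\lambda/\varepsilon^2$. Let $\hat\mu_i(s)$ be the average of the first $s$ rewards of arm $i$ after the restart, and let $\beta_s:=\sqrt{\log_+(H/s)/s}$.

> **Algorithm 1** Warm Restart
>
> **Require:** the log; $N^*=N_{m-1}$ with perfect prediction and $N^*=N_m$ otherwise.
>
> 1. If $N^*<H$, run MOSS [1], whose regret is at most $49\sqrt{KH}$, and stop.
> 2. Compute a library $\hat\Theta_i$ for each arm (Section 4.1 or 4.2).
> 3. Pull each arm once, and then always pull an arm of largest index.
>    - After $s<n$ pulls, the index is $\hat\mu_i(s')+\beta_{s'}$, where $s'$ is the largest power of two not exceeding $s$.
>    - After $s\ge n$ pulls, the index is $\tilde\mu_i$. This is the point of $\hat\Theta_i$ at distance less than $\varepsilon/2$ from $\hat\mu_i(n)$ if one exists, and $\hat\mu_i(n)$ otherwise.

Step 2 treats each arm separately. Fix an arm, write $u_t$ for its expected reward, and let $p:=\alpha/K$. Let $Y_t$ be its reward divided by $p$ if it was logged at round $t$, and $0$ otherwise. The $Y_t$ are independent, with $\mathbb EY_t=u_t$ and $\mathbb EY_t^2\le1/p$.

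For an integer $\ell\ge1$ and a frequency $\omega\in[0,1/2]$, define
$$\tau:=\omega\sqrt{p/\ell},\qquad V_t:=1+\mathrm i\tau Y_t,\qquad z_\omega(u):=(1+\mathrm i\tau u)^\ell,\qquad\kappa:=\sqrt{p\ell},$$
where $\mathrm i$ is the imaginary unit. For $u\in[0,1]$ we have
$$\mathbb E|V_t|^2\le1+\frac1{4\ell},\qquad 1\le|z_\omega(u)|\le2.\tag{2}$$
All minimizations below are of continuous functions over compact sets, and we fix measurable minimizers.

### 4.1 Concept Estimation without Break-points

Here $L\ge d:=2m-1$. First replace $L$ by $\min\{L,\lfloor1/(\alpha\varepsilon^2)\rfloor\}$. This preserves Assumptions 1–3 and $L\ge d$, changes $N_m$ by at most a constant factor, and ensures $\rho\le1$. Set $\ell:=\max\{1,\lfloor L/(2d)\rfloor\}$.

For a vector of gaps $g\in\mathbb Z_{\ge0}^{k-1}$, let
$$V_t^{(g)}:=V_t\,V_{t+g_1}\cdots V_{t+g_1+\dots+g_{k-1}}.$$
With $\mathbf 1$ the all-ones vector and $\mathbf e_j$ the unit vectors, define
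$$S_{t,k}:=\begin{cases}2V_t^{(\mathbf 1)}-V_t^{(2\cdot\mathbf 1)}&\text{if }L\ge2d,\\[2pt] kV_t^{(\mathbf 1)}-\sum_{j=1}^{k-1}V_t^{(\mathbf 1+\mathbf e_j)}&\text{otherwise,}\end{cases}\qquad \hat M_j(\omega):=\frac1N\sum_{t=1}^{N-L}S_{t,j\ell}.\tag{3}$$
Both combinations extrapolate the gaps to zero. The procedure returns a library $\hat\Theta$ that, together with a probability measure $\hat G$ on it, minimizes
$$\sum_{j=1}^d\int_0^{1/2}\Big|\hat M_j(\omega)-\int z_\omega^j\,d\hat G\Big|\,d\omega.\tag{4}$$

### 4.2 Concept Estimation with Perfect Break-point Prediction

Here $L\ge d:=2m-3$, and a phase means a maximal interval of the history on which the given arm is constant. Three cases are immediate:

- If $\rho>1$, then $L\ge2m-1$ and $N_m=N_{m-1}$, so we use Section 4.1.
- If the arm never changes, we return the average of the $Y_t$, clipped to $[0,1]$.
- If $m=2$, the odd phases share one concept and the even phases share the other. Let $I_1,I_2$ be the corresponding sets of rounds. We return an $\varepsilon$-separated pair $\theta_1,\theta_2\in[0,1]$ minimizing $\sum_{j=1}^2|\sum_{t\in I_j}(Y_t-\theta_j)|$.

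Otherwise, discard the last phase if it has fewer than $L$ rounds. Let $\theta_1,\dots,\theta_F$ be the concepts of the remaining phases, and define
$$\Pi:=\frac LN\sum_{\phi<F}\delta_{(\theta_\phi,\theta_{\phi+1})}.$$
This measure has mass at most one and gives no mass to the diagonal.

Set $\ell:=\lfloor L/d\rfloor$, and cut $d$ disjoint blocks of $\ell$ rounds from each phase. The product of the $V_t$ over a block of phase $\phi$ has expectation $z_\omega(\theta_\phi)$.

Let $Q$ be a monomial of total degree at most $d$ in $x,y,\bar x,\bar y$. Its value at $(z_\omega(\theta_\phi),z_\omega(\theta_{\phi+1}))$ is estimated without bias by replacing each factor with the product over a different block, conjugated where needed. Let $\hat M_Q(\omega)$ be $L/N$ times the sum of these estimates over $\phi<F$.

The procedure returns a library $\hat\Theta$ that, together with an off-diagonal measure $\hat\Pi$ on $\hat\Theta^2$ of mass at most one, minimizes
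$$\sum_Q\int_0^{1/2}\Big|\hat M_Q(\omega)-\int Q\big(z_\omega(u),z_\omega(u')\big)\,d\hat\Pi(u,u')\Big|\,d\omega.\tag{5}$$

### 4.3 Regret Analysis without Break-point Prediction

**Theorem 1.** *Under (1), the minimax restart regret over the environments satisfying Assumptions 1–3 is*
$$\inf_{\mathfrak U}\sup R(\mathfrak U)\asymp\Psi(N_m),$$
*and Algorithm 1 attains it. The lower bound still holds if Assumption 4 is imposed. It also holds if, in addition, the environment gives the learner a set of rounds, pairwise at least $L$ apart, that contains all the break-points.*

*Proof.* The lower bound is in Section 5 and the upper bound in Appendix A.3.

The first term of $\Psi$ is the cost of recognizing which concept is active. The second is the cost of imprecise concept values, so $N_m$ acts as the number of clean samples that the history is worth. If $\rho\ge1$, this is a constant fraction of the log, and no logarithmic margin in the phase length is needed. If $\rho<1$, the log is discounted by $\rho^{2m-2}$. If $L\le2m-2$, no amount of history improves the order of the regret.

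### 4.4 Regret Analysis with Perfect Break-point Prediction

**Theorem 2.** *Under (1), with perfect break-point prediction, the minimax restart regret over the environments satisfying Assumptions 1–4 is*
$$\inf_{\mathfrak U}\sup R(\mathfrak U)\asymp\Psi(N_{m-1}),$$
*and Algorithm 1 attains it.*

*Proof.* The lower bound is in Section 5 and the upper bound in Appendix A.4.

The two theorems bound what any break-point procedure can add in the worst case. When $\rho\ge1$, it adds at most a constant factor. When $\rho<1$ and $L\ge2m-1$, perfect prediction multiplies the worth of the history by $\rho^{-2}$. When $L\in\{2m-3,2m-2\}$, it turns a worthless history into a useful one. This last effect does not need interleaving.

**Proposition 3.** *Under (1) and Assumptions 1–3, with perfect break-point prediction, the minimax restart regret is of order $\sqrt H$ if $L\le2m-4$, and of order $\log(eH)+H/\sqrt{H+N}$ if $L\ge2m-3$. Here the constants may also depend on $\alpha$ and $\varepsilon$.*

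*Proof.* The lower bounds follow from Theorem 2. The upper bounds are in Appendix A.5.

Our lower bounds allow the learner to see all $K$ rewards in every logged round. Therefore all three results, with $\alpha=1$, also hold for a learner that chooses its arms adaptively during the history, as BR-MAB does.

## 5 Lower Bounds

In every construction, arms $2,\dots,K$ have a constant mean $\theta$, and arm $1$ has final mean $\theta\pm\delta\in[1/4,3/4]$. Let $\mathbb P_\pm$ be the two laws of the observations, and let $T$ be the number of pulls of arm $1$ after the restart. The regrets are $R_-=\delta\,\mathbb E_-T$ and $R_+=\delta\,\mathbb E_+(H-T)$.

The Bretagnolle–Huber inequality [12, Thm. 14.2] gives
$$\mathbb P_-(T\ge H/2)+\mathbb P_+(T<H/2)\ge\tfrac12e^{-\mathrm{KL}},\qquad \mathrm{KL}:=\mathrm{KL}(\mathbb P_-\|\mathbb P_+).\tag{6}$$
By the chain rule, each observation of arm $1$ at its final mean adds at most $(2\delta)^2/(3/16)\le22\delta^2$ to $\mathrm{KL}$.

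We use (6) mostly in the following form, in which the environments may be random.

$(\star)$ *If $\mathrm{KL}\le1$ and, under each sign, the assumptions fail with probability at most $0.04$, then some admissible environment has regret at least $\delta H/40$.*

Indeed, one of the probabilities in (6) exceeds $0.09$. Under that sign, with probability at least $0.05$ the environment is admissible and the loss is at least $\delta H/2$.

Let $J:=\lfloor N/L\rfloor$, and split the first $JL$ rounds into $J$ blocks of length $L$. Put $q=m$ for Theorem 1 and $q=m-1$ for Theorem 2. In each construction the break-points lie in a fixed $L$-separated set that does not depend on the sign, so revealing this set gives no information.

### 5.1 Deterministic Histories

*Recognition cost.* Take $\theta=1/2$ and $\delta=\varepsilon$. Arm $1$ alternates between $1/2-\varepsilon$ and $1/2+\varepsilon$ from block to block, with the last block extended to round $N$. Both final values satisfy Assumptions 1–4, and the history is the same under both signs. Hence $\mathrm{KL}\le22\varepsilon R_-$.

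With $y:=\varepsilon\max\{R_-,R_+\}$, inequality (6) gives $H\varepsilon^2\le8ye^{22y}$. So $eH\varepsilon^2\le22ye^{22y}\le e^{44y}$, and the regret is at least $\lambda/(44\varepsilon)$.

It remains to prove a bound of $cH/\sqrt{H+N_q}$.

*Clean history.* Let arm $1$ be constant at $1/2\pm\delta$, with $\delta=1/(5\sqrt{H+\alpha N})$. Then $\mathrm{KL}\le1$, and $(\star)$ gives $cH/\sqrt{H+\alpha N}$. This settles the cases $\rho>1$ and $q=1$, in which $N_q=\alpha N$.

*Why all concepts must be separated.* Suppose that $m\ge3$ and that only consecutive concepts need to differ by $\varepsilon$. Let the blocks cycle through $1/2-\delta,\,0,\,1/2+\delta,\,0$, with $\delta=1/(5\sqrt H)$, starting so that the history ends at $0$. The history is again the same for both final values. So $(\star)$ gives regret $c\sqrt H$, even with perfect prediction.

### 5.2 Histories with Matching Moments

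Now let $q\ge2$ and $\rho\le1$.

**Lemma 4.** *There are $s_0>0$ and $C^1$ functions $x_j(s),\pi_j(s)$ on $[-s_0,s_0]$, for $j\le q$, depending only on $q$, such that:*

- *$x_1(s)=x_1(0)+s$, $|x_j|\le q$, $\pi_j\ge0.9/q$, and $|x_j-x_{j'}|\ge1$ for $j\ne j'$;*
- *the moments $M_k(s):=\sum_j\pi_jx_j^k$ do not depend on $s$ for $k\le2q-2$, with $M_0=1$ and $M_1=0$.*

*Proof.* Start from $x_j=2j-q-1$ and $\pi_j=1/q$. Consider the Jacobian of $(M_0,\dots,M_{2q-2})$ with respect to $(\pi_1,\dots,\pi_q,x_2,\dots,x_q)$. A left null vector is a polynomial of degree at most $2q-2$ with a zero at $x_1$ and double zeros at $x_2,\dots,x_q$, so it is zero. The implicit function theorem gives the curve, and the inequalities hold by continuity for small $s_0$. ∎

*The environments.* Let $\theta:=1/2+\varepsilon x_1(0)$. Under the sign $\pm$, a *random block* gives arm $1$ the mean $1/2+\varepsilon x_j(\pm s)$ with probability $\pi_j(\pm s)$, independently of the other blocks. From round $JL+1$ on, its mean is $\theta\pm\varepsilon s$, so $\delta=\varepsilon s$.

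For Theorem 1, all blocks are random. For Theorem 2, blocks $J-1,J-3,\dots$ are random and the others have mean $0$. The extra concept $0$ makes arm $1$ change at every block boundary, so perfect prediction reveals nothing.

Assumptions 1 and 2 always hold. Assumptions 3 and 4 hold once the following counts are at least $J/(3m)\ge wN/L$.

- For Theorem 1, the counts are the number of blocks with label $1$ and the number of crossings of each partition of the labels. A block boundary crosses a given partition with probability at least $0.9/m$.
- For Theorem 2, the counts are the numbers of blocks with each label. Every partition separates some label from $0$, and each block with that label is followed by a crossing.

For $J\ge10$, each count has mean at least $0.4J/m$ and variance at most $3J$. By Chebyshev's inequality and a union bound, the assumptions fail with probability at most $C/J$, which is below $0.04$ for large $C_0$.

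*Divergence of a random block.* Condition on the logged rounds of the block, whose number is $r\sim\mathrm{Bin}(L,\alpha)$. Code the rewards of arm $1$ as $y\in\{-1,1\}^r$. Their density with respect to the uniform law is
$$f_s(y)=\sum_j\pi_j(s)\prod_{t=1}^r\big(1+2\varepsilon x_j(s)y_t\big).$$
Jensen's inequality, the bound $\log(1+v)\ge v-v^2$ for $|v|\le1/4$, and $M_1=0$ give $f_s\ge A^{-r}$, where $A:=e^{4m^2\varepsilon^2}$. Note that $A\le1+8m^2\varepsilon^2\le2$.

We bound the divergence by the $\chi^2$ divergence and use the orthonormality of the products of the $y_t$:
$$\mathrm{KL}(f_{-s}\|f_s)\le A^r\sum_{k\ge2q-1}\binom rk(2\varepsilon)^{2k}\big(M_k(s)-M_k(-s)\big)^2.$$
Differentiating $M_k$ gives $|M_k(s)-M_k(-s)|\le Cs(2m)^k$. Moreover, for $k\le L$,
$$\mathbb E\Big[\binom rkA^r\Big]=\binom Lk(\alpha A)^k\big(1+\alpha(A-1)\big)^{L-k}\le\frac{(2\alpha L)^k}{k!}\,e^{8m^2\rho}.$$
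A random block therefore contributes at most
$$Cs^2\sum_{k=2q-1}^L\frac{(32m^2\rho)^k}{k!}\le Cs^2\rho^{2q-1}\,\mathbf 1\{L\ge2q-1\}.$$

*Conclusion.* The at most $N/L$ random blocks contribute at most $C\varepsilon^2s^2N_q$. The rounds after $JL$ contribute at most $22\varepsilon^2s^2(\alpha L+H)$, and $\alpha L\le\varepsilon^{-2}\le H$. Thus
$$\mathrm{KL}\le C\varepsilon^2s^2(H+N_q).$$
Take $s=c/(\varepsilon\sqrt{H+N_q})$ with $c$ small. Then $s\le c\le s_0$ and $\mathrm{KL}\le1$, so $(\star)$ gives regret at least $cH/(40\sqrt{H+N_q})$. This proves the lower bounds in Theorems 1 and 2. ∎

## 6 Conclusion and Future Works

For separated recurrent concepts, we determined how much history can reduce the regret of a restart. When the concepts are also interleaved, perfect break-point prediction is worth exactly one concept. The environment can neutralize it by spending one concept as a separator, and the upper bound shows that it can do no better.

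Three questions remain open. Without interleaving, and for $L\ge2m-1$, our results place the regret under perfect prediction between the orders $\Psi(N_{m-1})$ and $\Psi(N_m)$, but do not determine its dependence on $\rho$. We have not optimized the dependence on $K$, $m$ and $w$. Finally, we have not studied how to solve (4) and (5) efficiently.

## Appendix A: Proofs of the Upper Bounds

### A.1 From Libraries to Regret

**Lemma 5.** *Let $\delta_i:=\operatorname{dist}(\mu_i,\hat\Theta_i)$. Step 3 of Algorithm 1 has regret at most $C\lambda/\varepsilon+6H\sum_i\mathbb E\min\{\delta_i,\varepsilon\}$.*

*Proof.* Let $E_i:=|\hat\mu_i(n)-\mu_i|$. If $E_i$ and $\delta_i$ are both less than $\varepsilon/4$, then $\tilde\mu_i$ is the library point nearest to $\mu_i$. In all cases $|\tilde\mu_i-\mu_i|\le E_i+\varepsilon/2$. Hence
$$|\tilde\mu_i-\mu_i|\le3\min\{\delta_i,\varepsilon\}+3E_i\mathbf 1\{E_i\ge\varepsilon/4\}.$$
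By the Cauchy–Schwarz and Hoeffding inequalities,
$$\mathbb E\big[E_i\mathbf 1\{E_i\ge\varepsilon/4\}\big]\le n^{-1/2}e^{-n\varepsilon^2/16}\le\frac1{H\varepsilon}.$$

The initial pulls cost at most $K$. Afterwards, let $I_i$ be the index of the pulled arm and $I_*$ that of a fixed optimal arm, with mean $\mu_*$. The loss in the round is at most $(\mu_*-I_*)_++(I_i-\mu_i)_+$. Indices of the form $\tilde\mu_i$ contribute at most $2H\sum_i|\tilde\mu_i-\mu_i|$ to these terms in total.

For the other indices, let $s$ range over the powers of two below $n$. Hoeffding's inequality gives
$$\mathbb E\big(\mu_*-\hat\mu_*(s)-\beta_s\big)_+\le e^{-2s\beta_s^2}/\sqrt s\le\sqrt s/H.$$
Summed over $s$ and over the $H$ rounds, the first term contributes at most $C\sqrt n$.

The index computed from $s$ samples is used for at most $s$ pulls of its arm. For $s=n2^{-j}$ we have $\log_+(H/s)\le\lambda+j$. So the second term contributes, per arm, at most
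$$\sum_s\Big(\sqrt s+\sqrt{s\log_+(H/s)}\Big)\le C\sqrt{n\lambda}.$$
Since $n\le32\lambda/\varepsilon^2$, the claim follows. ∎

If $N^*<H$, MOSS has regret at most $C\Psi(N^*)$. Otherwise fix an arm, and write $\Theta$ for its concepts, $a$ for its final mean, and $\delta:=\operatorname{dist}(a,\hat\Theta)$. By Lemma 5, it suffices to prove
$$\mathbb E\min\{\delta,\varepsilon\}\le C/\sqrt{N^*}.\tag{7}$$

### A.2 Good Frequencies

Let $\gamma:=1/(288m^2)$. Call $\omega$ *good* if, for all $u,u'\in\Theta\cup\hat\Theta$,
$$|z_\omega(u)-z_\omega(u')|\ge\gamma\min\{1,\kappa|u-u'|\}.$$

**Lemma 6.** *For any two libraries, the good frequencies in $[0,1/2]$ have Lebesgue measure at least $1/4$.*

*Proof.* Fix $u>u'$ and let $x:=\kappa(u-u')$. The arguments of $z_\omega(u)$ and $z_\omega(u')$ differ by $\psi(\omega):=\ell(\arctan\tau u-\arctan\tau u')$. We have $\psi(0)=0$ and, since $\tau\le1/2$,
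$$\psi'(\omega)=x\,\frac{1-\tau^2uu'}{(1+\tau^2u^2)(1+\tau^2u'^2)}\in[x/3,\,x].$$
Both moduli are at least one, so
$$|z_\omega(u)-z_\omega(u')|\ge2|\sin(\psi/2)|\ge\tfrac12\operatorname{dist}(\psi,2\pi\mathbb Z).$$
The pair can therefore fail only when $\psi$ is within $2\gamma\min\{1,x\}$ of a multiple of $2\pi$. At most $3\max\{1,x\}$ multiples are relevant, and each accounts for measure at most $12\gamma\min\{1,x\}/x$. So each pair fails on a set of measure at most $36\gamma$. There are fewer than $2m^2$ pairs. ∎

In both (4) and (5) we have $\kappa\varepsilon\le1$ and $\kappa^2\asymp\alpha L$. Put
$$\xi:=\gamma\kappa\varepsilon/2,\qquad\xi_0:=\gamma\kappa\min\{\delta,\varepsilon/2\},$$
so that $\xi_0\le\xi\le1$. At a good frequency, $z_\omega$ is injective on $\Theta\cup\hat\Theta$, and:

- **(G1)** the points of $z_\omega(\Theta)$ are pairwise at least $\xi$ apart;
- **(G2)** all points of $z_\omega(\hat\Theta)$ are at least $\xi_0$ from $z_\omega(a)$, and all but at most one are at least $\xi$ from it.

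Property (G2) holds because at most one point of a library is closer than $\varepsilon/2$ to $a$.

### A.3 Upper Bound in Theorem 1

*Bias.* Let $v_t:=1+\mathrm i\tau u_t$ for $1\le t\le N$, and extend this sequence to $\mathbb Z$ by its first and last values. Define $v_t^{(g)}$ in the same way as $V_t^{(g)}$. We claim that, whenever $\sum_jg_j\le L$,
$$\sum_{t\in\mathbb Z}\big(v_t^{(g)}-v_t^k\big)=\sum_{b:\,v_{b-1}\ne v_b}\ \sum_{j=1}^{k-1}g_j\big(v_{b-1}^jv_b^{k-j}-v_{b-1}^k\big).\tag{8}$$
A term on the left vanishes unless a change $b$ lies in $(t,t+\sum_jg_j]$. By Assumption 2 this change is unique, and it falls in exactly one of the gaps. It falls in gap $j$ for exactly $g_j$ values of $t$, and the term then equals $v_{b-1}^jv_b^{k-j}-v_{b-1}^k$. This proves (8).

For $k\le d\ell$, both combinations in (3) have the form $\sum_gc_gV_t^{(g)}$, with positive gaps of sum at most $L$, and
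$$\sum_gc_g=1,\qquad\sum_gc_g\,g=0,\qquad\sum_g|c_g|\le2d.$$
The gaps are positive, so $\mathbb EV_t^{(g)}=v_t^{(g)}$. The right side of (8) is linear in $g$, so it cancels in the combination. Only $O(L)$ boundary terms remain, and each is bounded by (2). With $G:=\frac1N\sum_{t\le N}\delta_{u_t}$, this gives
$$\Big|\mathbb E\hat M_j(\omega)-\int z_\omega^j\,dG\Big|\le CL/N.$$

*Variance.* By (2), $\mathbb E|S_{t,k}|^2\le C$. Terms more than $L$ rounds apart are independent, so $\operatorname{Var}\hat M_j(\omega)\le CL/N$.

Let $\eta(\omega):=\sum_{j\le d}|\int z_\omega^j\,d(G-\hat G)|$. Since $(\Theta,G)$ is feasible in (4), the triangle inequality gives
$$\mathbb E\int_0^{1/2}\eta(\omega)\,d\omega\le C\sqrt{L/N}.\tag{9}$$

*Inversion.* Suppose $\delta>0$ and let $\omega$ be good. Let $f$ be the monic polynomial whose roots are the points $z_\omega(u)$ with $u\in(\Theta\cup\hat\Theta)\setminus\{a\}$. Its degree is at most $2m-1$ and its coefficients are bounded. By Assumption 3, (G1) and (G2),
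$$w\,\xi_0\,\xi^{2m-2}\le G(\{a\})\,|f(z_\omega(a))|=\Big|\int f(z_\omega)\,d(G-\hat G)\Big|\le C\eta(\omega).$$
Integrating over the good frequencies and using (9), we obtain
$$\mathbb E\min\{\delta,\varepsilon\}\le\frac{C\sqrt{L/N}}{\kappa(\kappa\varepsilon)^{2m-2}}\le\frac C{\sqrt{N_m}}.$$
This is (7). ∎

### A.4 Upper Bound in Theorem 2

The case $\rho>1$ follows from Theorem 1. In the other two immediate cases of Section 4.2, the concept $a$ is fitted to the average of the $Y_t$ over at least $wN$ rounds. Every sum $\sum_{t\in I}(Y_t-u_t)$ has expected absolute value at most $\sqrt{N/p}$, and the true values are feasible. Hence $\mathbb E\delta\le C/\sqrt{\alpha N}$, which implies (7).

Now let $m\ge3$, $\rho\le1$ and $|\Theta|\ge2$. Each $\hat M_Q(\omega)$ is unbiased for the corresponding moment of $\Pi$. It is $L/N$ times a sum of at most $N/L$ terms with bounded second moments, and non-adjacent terms are independent. So its variance is at most $CL/N$.

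Let $\eta(\omega)$ now be the sum, over the monomials $Q$, of the absolute differences between the moments of $\Pi$ and $\hat\Pi$. Since $(\Theta,\Pi)$ is feasible in (5), inequality (9) holds again.

Fix a good $\omega$ and identify each point with its image under $z_\omega$. Let $r\in[\xi,4]$ be the diameter of $\Theta$ after this identification. Let $P$ be the monic polynomial with root set $\hat\Theta$. For a polynomial $h$, write
$$h[x,y]:=\frac{h(x)-h(y)}{x-y},$$
which is a polynomial of total degree $\deg h-1$. The absence of repeats enters here: $P[x,y]$ has degree at most $m-1$, and yet it vanishes on the support of $\hat\Pi$.

*Step 1: $P$ is nearly constant on $\Theta$.* By Assumption 4, the pairs crossing any partition of $\Theta$ have $\Pi$-mass at least $w-L/N\ge w/2$. Call a pair *heavy* if its mass is at least $w/(2m^2)$. Viewed as undirected edges, the heavy pairs form a connected graph on $\Theta$.

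Let $D$ be the maximum of $|P[x,y]|$ over the heavy pairs. Following a path in this graph gives
$$|P(x)-P(y)|\le mrD\qquad\text{for all }x,y\in\Theta.\tag{10}$$

Let $h$ be the polynomial of degree at most $|\Theta|-1$ that equals $P-P(a)$ on $\Theta$. Each $x\in\Theta$ is at distance at least $r/2$ from some point of $\Theta$. By (G1), the denominators in Lagrange's formula therefore satisfy
$$\prod_{y\in\Theta\setminus\{x\}}|x-y|\ge\frac r2\,\xi^{m-2}.$$
Together with (10), this bounds the coefficients of $h$ by $CD/\xi^{m-2}$.

Consider the polynomial $P[x,y]\,\overline{h[x,y]}$ in $x,y,\bar x,\bar y$. Its total degree is at most $(m-1)+(m-2)=d$. It vanishes on the support of $\hat\Pi$ and equals $|P[x,y]|^2$ on the support of $\Pi$. Hence
$$\frac w{2m^2}D^2\le\int P[x,y]\,\overline{h[x,y]}\,d(\Pi-\hat\Pi)\le\frac{CD\,\eta(\omega)}{\xi^{m-2}},$$
and so $D\le C\eta(\omega)/\xi^{m-2}$.

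*Step 2: $P$ is small on $\Theta$.* The polynomial $P(x)$ has degree at most $m\le d$ and vanishes on the support of $\hat\Pi$. Thus $|\int P(x)\,d\Pi|\le C\eta(\omega)$. The mass of $\Pi$ is at least $w/2$, and $r\ge\xi\ge\xi^{m-2}$. With (10), we get
$$\max_\Theta|P|\le C\eta(\omega)+mrD\le\frac{Cr\,\eta(\omega)}{\xi^{m-2}}.\tag{11}$$

*Step 3: a lower bound on $P$.* Suppose first that some root of $P$ is farther than $r/4$ from $a$. Applying (G2) to the other roots gives $|P(a)|\ge(r/4)\,\xi_0\,\xi^{m-2}$.

Otherwise all the roots are within $r/4$ of $a$. At a point of $\Theta$ at distance at least $r/2$ from $a$, we then have $|P|\ge(r/4)^m\ge cr\xi^{m-1}$. In both cases
$$\max_\Theta|P|\ge c\,r\,\xi_0\,\xi^{m-2}.\tag{12}$$

The diameter $r$ cancels between (11) and (12), leaving $\xi_0\,\xi^{2m-4}\le C\eta(\omega)$. Integrating over the good frequencies and using (9), we obtain
$$\mathbb E\min\{\delta,\varepsilon\}\le\frac{C\sqrt{L/N}}{\kappa(\kappa\varepsilon)^{2m-4}}\le\frac C{\sqrt{N_{m-1}}}.$$
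This is (7). ∎

### A.5 Upper Bounds in Proposition 3

For $L\le2m-4$, use MOSS. Let $L\ge2m-3$, and let $C'$ denote constants that may also depend on $\alpha$ and $\varepsilon$. By Lemma 5, and by MOSS when $N<H$, it suffices to find a library with $\mathbb E\min\{\delta,\varepsilon\}\le C'/\sqrt N$.

Discard the last phase of the arm if it has fewer than $2m-3$ rounds. Cut as many disjoint blocks of $2m-1$ rounds as possible from each remaining phase. Let $G$ put mass $1/N$ on the concept of each block. Let $\Pi$ put mass $1/N$ on the pair of concepts of each two consecutive phases.

Products of distinct $Y_t$ give unbiased estimates, with variance at most $C'/N$, of
$$\int x^j\,dG\quad(0\le j\le2m-1),\qquad\int x^jy^k\,d\Pi\quad(0\le j,k\le2m-3).$$
Fit a library $\hat\Theta$, a measure $\hat G$ on it, and an off-diagonal measure $\hat\Pi$ on $\hat\Theta^2$, both of mass at most one, by minimizing the sum of the absolute errors. Let $\eta$ be the sum of the absolute differences between the true and fitted moments. Then $\mathbb E\eta\le C'/\sqrt N$.

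A phase containing $j$ blocks has fewer than $2m(j+1)$ rounds. So Assumption 3 gives
$$G(\{a\})+\Pi(\{a\}\times\Theta)\ge\frac w{2m}-\frac2N\ge\frac w{4m}.$$

Suppose $\delta>0$. If $G(\{a\})\ge w/(8m)$, integrate the monic polynomial with root set $(\Theta\cup\hat\Theta)\setminus\{a\}$ against $G-\hat G$. As in Appendix A.3, this gives $\min\{\delta,\varepsilon\}\le C'\eta$.

Otherwise $\Pi(\{(a,b)\})\ge w/(8m^2)$ for some $b\ne a$. Let $b'$ be a point of $\hat\Theta$ nearest to $b$, and define
$$f(x):=\prod_{u\in\Theta\setminus\{a,b\}}(x-u)\prod_{u\in\hat\Theta\setminus\{b'\}}(x-u).$$
Its degree is at most $2m-3$. The product $f(x)f(y)$ vanishes on every off-diagonal pair of $\hat\Theta$, so
$$|f(a)f(b)|\;\Pi\big(\{(a,b),(b,a)\}\big)=\Big|\int f(x)f(y)\,d(\Pi-\hat\Pi)\Big|\le C\eta.$$
Separation gives $|f(b)|\ge(\varepsilon/2)^{2m-3}$ and $|f(a)|\ge\min\{\delta,\varepsilon/2\}(\varepsilon/2)^{2m-4}$. Hence $\min\{\delta,\varepsilon\}\le C'\eta$ in this case too. Taking expectations completes the proof. ∎
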